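# Optimal Decoders for Steered Fields: The Accuracy–Sensitivity Trade-off with One Latent Coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Migliore recently bounded from below the sensitivity of any decoder that reconstructs a parametric family of electromagnetic fields with a small uniform error. We determine how far these bounds can be improved for steered fields. Consider a half-wavelength linear array of isotropic elements whose amplitudes do not increase away from the element taken as phase reference. With one latent coordinate, we find the least decoder sensitivity for every aperture, scan range, and error level, up to an additive term of at most 4/3 of the field norm. The same expression holds for the uniform and the root-mean-square (RMS) error, and it is attained by applying a Lorentzian taper to the aperture. The main step shows that, for the RMS error, no encoder gains by reordering the fields or by giving distant beams a common code. We also determine the Kolmogorov $\varepsilon$-entropy of these families at every resolution. Large uniform arrays and large conducting circular cylinders share one explicit trade-off curve, whereas the law fails for hollow apertures. For symmetric, regular families with $d$ controls ranging over a ball and $d$ latent coordinates, we prove the corresponding law at small uniform error.

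## I. Introduction

In parametric Electromagnetic Information Theory [1], a few physical controls generate a manifold $\mathcal E$ of fields. An encoder maps each field to $L$ latent coordinates, and a decoder reconstructs it. The sensitivity $\Gamma_{\rm dec}$ of the pair is the Lipschitz constant of the decoder times the diameter of the set of codes.

Using the covering arguments of [2], [3], Migliore bounds $\Gamma_{\rm dec}$ from below in terms of the volume of $\mathcal E$. For an arc of reach $\tau_{\mathcal E}$ and curvature radius at least $R$, and for $L=1$, he obtains the sharper inequality [1, Prop. 2]

$$
\Gamma_{\rm dec}\ge\Bigl(1-\frac{\varepsilon}{\tau_{\mathcal E}}\Bigr)\Bigl[\mathrm{Vol}_1(\mathcal E)-2R\arcsin\frac{2\varepsilon}{R}\Bigr].\tag{1}
$$

This bound is tight as $\varepsilon\to0$, but it leaves three questions open.

- It concerns the uniform error, while networks are trained on a mean error. For this reason, the regions that [1] draws in the error–sensitivity plane of its steered array serve only as references.
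- It requires $\varepsilon\le R/4$, about $-15$ dB for a large uniform array, and it does not identify the optimum at a positive error.
- Its proof is specific to one control.

The first two questions are global. Under a mean error, an encoder may discard some fields or visit them in any order. At errors above the reach, one decoded field may also serve several distant beams.

Our main contribution is to show that these options give no advantage for a large class of steered families. The search over all encoders then reduces to a convex problem, which we solve up to a bounded end correction. For fields of unit norm, a range $T$ of the steering phase, and either error criterion, the least sensitivity satisfies

$$
Tv(\varepsilon)-\tfrac43\min\{1,\sqrt{2\varepsilon}\}\le\Gamma^\star(\varepsilon)\le Tv(\varepsilon),
$$

where $v(\varepsilon)$ is the explicit function (6). For a uniform array at fixed $T$ and $\varepsilon<1$, the term $Tv(\varepsilon)$ grows linearly with the aperture. A separate argument addresses the third question at small uniform error.

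For $L=1$, the RMS problem is that of the length-constrained principal curves of Kégl *et al.* [4]. The closest exact result is due to Delattre and Fischer [5]: for the uniform law on a circle, the optimal closed curve is a concentric circle. This is the case of a single harmonic, and their proof uses planar geometry. Bhadane, Wagner, and Ballé [6] showed that intervals are optimal quantization cells for the circle and for a shifted ramp. We need the same property of intervals in the presence of sidelobes, and derive it from Rogosinski's subordination argument [7]. We then pass from quantizers to Lipschitz decoders through the spanning-forest representation of quadratic smoothing [8], [9].

The paper has two parts. Sections II and III develop the theory. Sections IV and V present two case studies, one in which the law takes a universal form and one in which it fails. The proofs are in the appendices.

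## II. Steered Field Families and Their Metric Entropy

### A. Field Model and Error Criteria

The field space $\mathcal H_E$ is a complex Hilbert space, and $\langle\cdot,\cdot\rangle$ denotes the real part of its inner product. We consider the families $\mathcal E=\Phi(\Theta)$ with

$$
\Phi(\theta)=\sum_n c_n\,e^{-\mathrm jk_n\theta}\,\mathbf e_n,\qquad \theta\in\Theta=[0,T],\quad 0<T\le2\pi .\tag{2}
$$

The modes $\mathbf e_n$ are orthonormal, the $k_n$ are real, $\sum|c_n|^2=1$, and $0<\sum k_n^2|c_n|^2<\infty$. All distances are thus relative to the field norm. The correlation of two fields is

$$
\langle\Phi(\theta),\Phi(\theta+\Delta)\rangle=\varrho(\Delta)=\sum_n|c_n|^2\cos k_n\Delta .
$$

For a half-wavelength array of isotropic elements steered to the angle $\psi$, we have $\theta=\pi\sin\psi$ up to a shift. Here $c_n$ is the excitation, and $k_n$ is the position of the element relative to the phase reference, in half-wavelengths. For a circular cylinder, $\theta$ is the incidence angle and $k_n=n$.

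An encoder is a bounded Borel map $\Psi_{\rm enc}:\mathcal E\to\mathbb R^L$, and a decoder is a Lipschitz map $\Phi_{\rm dec}:\mathbb R^L\to\mathcal H_E$. As in [1],

$$
\Gamma_{\rm dec}=\operatorname{Lip}(\Phi_{\rm dec})\,\operatorname{diam}\Psi_{\rm enc}(\mathcal E).
$$

The uniform and RMS errors are the supremum and the quadratic mean over $\theta\in\Theta$ of $\|\Phi(\theta)-\Phi_{\rm dec}(\Psi_{\rm enc}(\Phi(\theta)))\|$. For $L=1$, let $\Gamma^\star_{\max}(\varepsilon)$ and $\Gamma^\star_{\rm rms}(\varepsilon)$ be the infima of $\Gamma_{\rm dec}$ when the respective error is at most $\varepsilon$. Encoders need not be continuous, so our lower bounds apply in particular to the admissible pairs of [1].

### B. The Interval Defect

For a set $A\subset\Theta$ of positive measure, let $\bar\Phi_A=|A|^{-1}\int_A\Phi$ be its mean field. If all controls in $A$ share one code, their least mean-square error is $1-\|\bar\Phi_A\|^2$. For an interval, this value depends only on the length. We define the *interval defect*

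$$
\delta=\sup_{A\subset\Theta,\ |A|>0}\Bigl(\|\bar\Phi_A\|^2-\|\bar\Phi_{[0,|A|]}\|^2\Bigr)\ge0 .\tag{3}
$$

It is the largest gain obtainable by grouping scattered controls instead of adjacent ones. Since $\|\bar\Phi_A\|^2$ is the mean of $\varrho(\theta-\theta')$ over $A\times A$, two families on the same range satisfy

$$
|\delta-\tilde\delta|\le2\max_{[0,T]}|\varrho-\tilde\varrho|.\tag{4}
$$

We say that a family has a *decreasing spectrum* if the $k_n$ are integers and the powers $p_k=\sum_{n:|k_n|=k}|c_n|^2$ satisfy $p_1\ge p_2\ge\cdots$. This holds for every array whose amplitudes do not increase away from a reference element.

**Proposition 1 (Interval defect).**

*(a) If the family has a decreasing spectrum, then $\delta=0$.*

*(b) If $\varrho$ is nonincreasing on $[0,T]$, then $\delta=0$.*

*(c) For a uniform array with an even number $N$ of elements and the phase reference at its center, $\delta\le\frac2N\tan(T/4)$ if $T<2\pi$, and $\delta\le2\sin^{N+2}(T/2)$ if $T<\pi$.*

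Part (c) is needed because the arrays simulated in [1] have half-integer $k_n$.

### C. Metric Entropy at Every Resolution

Let $N_\varepsilon(\mathcal E)$ be the least number of open balls of radius $\varepsilon$ that cover $\mathcal E$. Let $r(\Delta)$ be the radius of the smallest closed ball containing $\Phi([0,\Delta])$.

**Proposition 2 (Exact covering number).** *If the family has a decreasing spectrum, then for every $\varepsilon>0$*

$$
N_\varepsilon(\mathcal E)=\min\{m\ge1:\ r(T/m)<\varepsilon\}.
$$

Cutting the scan range into equal parts is therefore optimal even above the reach, where a ball can meet many separate pieces of $\mathcal E$ and the volume estimate of [1] does not apply. Both propositions are proved in Appendix A.

## III. Least Sensitivity at a Prescribed Accuracy

### A. Optimality of the Natural Order

For a step function $y:\Theta\to\mathcal H_E$, let $\operatorname{Var}y$ be the sum of the norms of its jumps. It is the length of the polygon that visits the values of $y$ in the order of the control. Define

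$$
\Gamma_{\rm ord}(\varepsilon)=\inf\Bigl\{\operatorname{Var}y:\ \frac1T\int_0^T\|\Phi-y\|^2\,\mathrm d\theta\le\varepsilon^2\Bigr\}.
$$

This problem is convex, and no encoder appears in it.

**Proposition 3 (Natural order).** *For every family (2) and every $\varepsilon>0$,*

$$
\Gamma_{\rm ord}\bigl(\sqrt{\varepsilon^2+\delta}\bigr)\le\Gamma^\star_{\rm rms}(\varepsilon)\le\Gamma_{\rm ord}(\varepsilon).
$$

*In particular, $\Gamma^\star_{\rm rms}=\Gamma_{\rm ord}$ when $\delta=0$.*

The proof, in Appendix B, expresses the cost of smoothing along the latent axis as an average of costs of quantizers. Definition (3) can then be applied to each quantizer cell.

### B. The Accuracy–Sensitivity Law

For $\mu\ge0$, consider the tapered family

$$
\Phi_\mu(\theta)=\sum_n\frac{c_n}{1+\mu k_n^2}\,e^{-\mathrm jk_n\theta}\,\mathbf e_n .\tag{5}
$$

Its error $\varepsilon_\mu=\|\Phi-\Phi_\mu\|$ and its speed $v_\mu=\|\Phi_\mu'\|$ do not depend on $\theta$:

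$$
\varepsilon_\mu^2=\sum_n|c_n|^2\frac{\mu^2k_n^4}{(1+\mu k_n^2)^2},\qquad
v_\mu^2=\sum_n|c_n|^2\frac{k_n^2}{(1+\mu k_n^2)^2}.\tag{6}
$$

As $\mu$ grows, $\varepsilon_\mu$ increases continuously and strictly from $0$ to a limit $\varepsilon_\infty\le1$, while $v_\mu$ decreases to $0$. We set $v(\varepsilon_\mu)=v_\mu$, and $v(\varepsilon)=0$ for $\varepsilon\ge\varepsilon_\infty$. Note that $Tv(0)=\int_0^T\|\Phi'\|$ is the length $\mathrm{Vol}_1$ of the field curve.

**Proposition 4 (Accuracy–sensitivity law).** *For every family (2) and every $\varepsilon>0$, with $\varepsilon'=\sqrt{\varepsilon^2+\delta}$,*

$$
Tv(\varepsilon')-\tfrac43\min\{1,\sqrt{2\varepsilon'}\}\le\Gamma^\star_{\rm rms}(\varepsilon)\le\Gamma^\star_{\max}(\varepsilon)\le Tv(\varepsilon).\tag{7}
$$

*Suppose in addition that the $k_n$ are integers, $T=2\pi$, and $\delta=0$. Then the least length of a closed curve whose RMS distance from the fields is at most $\varepsilon$ equals $2\pi v(\varepsilon)$.*

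The proof is in Appendix C. The upper bound is attained by encoding each field by its control and decoding with $\Phi_\mu$. This encoder is continuous when $\Phi$ is injective on $\Theta$. For arcs, (7) therefore holds unchanged for the admissible pairs of [1]. When $\delta=0$, no valid lower bound can exceed the left side of (7) by more than $4/3$.

The last statement extends the optimality of the circle in [5] to any number of harmonics with decreasing powers.

For the RMS error, the end correction cannot be of order $\varepsilon$, as it is in (1). Clamping the arclength coordinate at distance $a$ from both ends gives a mean-square error of at most $2a^3/(3\mathrm{Vol}_1)$. Hence, for small $\varepsilon$,

$$
\Gamma^\star_{\rm rms}(\varepsilon)\le\mathrm{Vol}_1-(12\,\mathrm{Vol}_1\,\varepsilon^2)^{1/3}.
$$

Thus (1) becomes false if the uniform error is replaced by the RMS error.

### C. Several Controls

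Now let $\theta$ range over a closed ball $\Theta\subset\mathbb R^d$ of any diameter $T>0$. In (2) and (5), take $k_n\in\mathbb R^d$, and replace $k_n\theta$ by $k_n\cdot\theta$ and $k_n^2$ by $|k_n|^2$. We scale the controls so that $|k_n|\le1$, which makes $T$ proportional to the electrical size. Define $v(\varepsilon)$ by (6), with the expression for $v_\mu^2$ divided by $d$.

**Proposition 5 (The law for $L=d$).** *Suppose that the distribution of the powers $|c_n|^2$ over the points $k_n$ is invariant under permutations and sign changes of the coordinates. Suppose also that, for some $c_0>0$,*

$$
\|\Phi(\theta)-\Phi(\theta')\|\ge c_0\min\{1,|\theta-\theta'|\},\qquad\theta,\theta'\in\Theta .\tag{8}
$$

*There is $\varepsilon_0>0$, depending only on $d$ and $c_0$, with the following property. For $0<\varepsilon\le\varepsilon_0$, the infimum $\Gamma^\star$ of the sensitivities of pairs with $L=d$, a continuous encoder, and uniform error at most $\varepsilon$ satisfies*

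$$
Tv(\varepsilon)-24\,\varepsilon/c_0\le\Gamma^\star\le Tv(\varepsilon).
$$

The proof is in Appendix D. An example is a centered uniform $N\times N$ half-wavelength array, with the norm taken on the excitations, scanned over a fixed cone that excludes endfire. Its correlation is a product of two Dirichlet kernels, so (8) holds with $c_0$ independent of $N\ge2$.

As $\varepsilon\to0$, both bounds tend to $2(\mathrm{Vol}_d/V_d)^{1/d}$, where $V_d$ is the volume of the unit ball. For $d\ge2$, this is at least $32$ times the bound of [1, Prop. 1].

## IV. Case Study 1: Uniform Arrays and Conducting Cylinders

### A. A Common Curve at Large Electrical Size

The modal powers of a perfectly conducting cylinder oscillate with $n$, so Proposition 1(a) does not apply. Its interval defect nevertheless tends to zero (Appendix E).

**Corollary 1 (Limiting trade-off).** *Consider centered uniform arrays with fixed $T<2\pi$ and $N\to\infty$, or perfectly conducting circular cylinders under $TM_z$ illumination with $T=2\pi$ and electrical radius $s\to\infty$. For every fixed $0<\varepsilon<1$, both $\Gamma^\star_{\rm rms}(\varepsilon)/\mathrm{Vol}_1$ and $\Gamma^\star_{\max}(\varepsilon)/\mathrm{Vol}_1$ converge to the value $\gamma$ defined, through a parameter $b>0$, by*

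$$
\varepsilon^2=1-\frac{3\arctan b}{2b}+\frac1{2(1+b^2)},\qquad
\gamma^2=\frac3{2b^3}\Bigl(\arctan b-\frac b{1+b^2}\Bigr).\tag{9}
$$

For the cylinder, the field curve is closed, and the encoder that attains the upper bound has one jump.

**Table I.** Points of the curve (9).

| $b$ | 0.25 | 0.5 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|---|
| error [dB] | −31.4 | −20.4 | −11.4 | −5.7 | −2.7 | −1.3 |
| $\gamma$ | 0.964 | 0.874 | 0.654 | 0.364 | 0.160 | 0.062 |

At fine accuracy, $\gamma=1-3\varepsilon/\sqrt5+\mathcal O(\varepsilon^2)$. The slope is thus set by the limiting curvature radius $\sqrt5/3$, whereas (1) involves the reach. As $\varepsilon\to1$, we have $\gamma\sim\frac4{3\pi}(1-\varepsilon^2)^{3/2}$. The last four columns of Table I lie outside the range of (1).

### B. Guaranteed Bounds for Trained Networks

The experiments of [1] use $N=4,8,16,32$ and $T=2\pi\sin0.12$. For $N=4$ and $N=8$, all $|k_n|T$ are below $\pi$, so $\delta=0$ by Proposition 1(b). For $N=16$ and $N=32$, Proposition 1(c) gives $\delta<3\times10^{-8}$.

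The Cauchy–Schwarz inequality gives

$$
v(0)\,v_\mu\ge\langle\Phi',\Phi_\mu'\rangle=v(0)^2+\langle\Phi'',\Phi-\Phi_\mu\rangle\ge v(0)^2(1-\varepsilon_\mu/R),
$$

where $R=\|\Phi'\|^2/\|\Phi''\|\ge\sqrt5/3$ for these arrays. Inserting this in (7) yields Table II.

**Table II.** Values of $\Gamma_{\rm dec}/\mathrm{Vol}_1$. The bound holds for every pair whose RMS error over the scan range is at most $5\times10^{-3}$. The networks of [1] were evaluated on samples.

| $N$ | 4 | 8 | 16 | 32 |
|---|---|---|---|---|
| lower bound from (7) | 0.83 | 0.91 | 0.95 | 0.97 |
| best sampled value in the main experiment of [1] | 1.044 | 1.061 | 1.154 | 1.570 |

## V. Case Study 2: Failure of the Natural Order in a Hollow Aperture

The defect cannot be omitted from (7). Take equal amplitudes at the positions $k_n=\pm(K+1),\dots,\pm2K$. Let $T=2\pi$, and let $m\ge2$ divide $K$.

Consider the decoder that keeps only the harmonics divisible by $m$. They carry a fraction $1/m$ of the power, so every field is reconstructed with error $\varepsilon=\sqrt{1-1/m}$. The decoded curve has period $2\pi/m$ and speed at most $2K/\sqrt m$. With the code $\theta\bmod2\pi/m$, we obtain

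$$
\Gamma^\star_{\max}(\varepsilon)\le4\pi Km^{-3/2}.
$$

At the same error, the taper has $v(\varepsilon)\ge K\|\Phi_\mu\|\ge K(1-\varepsilon)\ge K/(2m)$. Therefore

$$
\frac{\Gamma^\star_{\max}(\varepsilon)}{Tv(\varepsilon)}\le\frac4{\sqrt m}
$$

for arbitrarily large $K$. For a hollow aperture at coarse accuracy, sharing each code among $m$ distant beams can thus improve on the taper by an arbitrarily large factor.

## VI. Conclusion

For steered families with a decreasing spectrum and one latent coordinate, a Lorentzian taper gives the least decoder sensitivity at every error level, up to a bounded end correction. Replacing the uniform error by the RMS error, or dropping the continuity of the encoder, changes the optimum by no more than that correction. The benchmark of [1] can therefore be evaluated with the error on which networks are trained.

For several controls, we have proved the law only at small uniform error. Its validity for the RMS error or at coarse accuracy is not settled here, and neither is the exact trade-off for $L>d$.

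## Guide to the Appendices

Appendix A treats the interval defect and the entropy. Appendices B and C prove the main result. Appendix D treats several controls, and Appendix E the limit of large size. Each appendix first names the known arguments that it uses.

## Appendix A: Proofs of Propositions 1 and 2

Lemma 1 is a classical subordination construction, and the truncation argument that follows it is Rogosinski's [7]. We claim no novelty for either. Related extremal properties of intervals for band-limited functions are studied in [10], [11].

**Lemma 1.** *Let $A\subset[0,2\pi)$ have positive measure, and let $I=[0,|A|]$. There is a measure-preserving map $\sigma$ of $[0,2\pi)$ into itself such that $1_I\circ\sigma=1_A$ almost everywhere and*

$$
e^{\mathrm j(\sigma(t)-t)}=B(e^{\mathrm jt})\quad\text{a.e.},
$$

*where $B$ is bounded and analytic in the unit disk.*

*Proof.* If $|A|=2\pi$, take the identity. Otherwise, let

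$$
H_A(z)=\frac1{2\pi}\int_A\frac{e^{\mathrm jt}+z}{e^{\mathrm jt}-z}\,\mathrm dt .
$$

The real part of $H_A$ is the Poisson integral of $1_A$, so $H_A$ maps the disk into the strip $0<\operatorname{Re}w<1$. It belongs to the Hardy space $H^2$. Hence it has finite radial limits almost everywhere, with real part $1_A$.

The function $H_I$ is, up to constants, the logarithm of a Möbius map. It maps the disk conformally onto the strip. It sends the open arc corresponding to $I$ onto the line $\operatorname{Re}w=1$, and the complementary open arc onto $\operatorname{Re}w=0$.

Let $\omega=H_I^{-1}\circ H_A$. Since $H_A(0)=H_I(0)$, we have $\omega(0)=0$. Almost everywhere, $\omega(e^{\mathrm jt})=e^{\mathrm j\sigma(t)}$ for some $\sigma(t)\in[0,2\pi)$, and $\sigma(t)\in I$ exactly when $t\in A$. For $k\ge1$,

$$
\int_0^{2\pi}e^{\mathrm jk\sigma(t)}\,\mathrm dt=2\pi\,\omega(0)^k=0,
$$

so $\sigma$ preserves Lebesgue measure. Take $B(z)=\omega(z)/z$. ∎

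*Proof of Proposition 1(a).* Let $P_M$ be the projection of $L^2[0,2\pi)$ onto the integer frequencies $|k|\le M$. For $k>M$, the function $e^{\mathrm jk\sigma(t)}=e^{\mathrm jkt}B^k$ contains only frequencies at least $k$. Its conjugate contains only frequencies at most $-k$. Composition with $\sigma$ is an isometry, so for every real $h\in L^2$,

$$
\|P_M(h\circ\sigma)\|=\|P_M((P_Mh)\circ\sigma)\|\le\|P_Mh\|.
$$

Write $\hat h(k)=\int_0^{2\pi}h\,e^{-\mathrm jkt}\,\mathrm dt$. The functions $h$ and $h\circ\sigma$ have the same integral. Hence

$$
\sum_{k=1}^M|\widehat{h\circ\sigma}(k)|^2\le\sum_{k=1}^M|\hat h(k)|^2\qquad\text{for all }M\ge1 .
$$

Multiply by $p_M-p_{M+1}\ge0$ and sum over $M$. With $\Phi$ extended to $[0,2\pi)$ by (2), we have $\|\int h\Phi\|^2=\sum_{k\ge0}p_k|\hat h(k)|^2$. It follows that

$$
\Bigl\|\int_0^{2\pi}(h\circ\sigma)\,\Phi\Bigr\|\le\Bigl\|\int_0^{2\pi}h\,\Phi\Bigr\|.\tag{10}
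$$

The choice $h=1_I$ gives $\delta=0$. ∎

*Proof of Proposition 1(b).* The map $t\mapsto|A\cap[0,t]|$ carries Lebesgue measure on $A$ to Lebesgue measure on $I$, and it does not increase distances. It therefore does not decrease the mean of $\varrho(|t-t'|)$. ∎

*Proof of Proposition 1(c).* Here $\varrho(\Delta)=\sin(N\Delta/2)/[N\sin(\Delta/2)]$. Adding $1/2$ to every $k_n$ gives a family with a decreasing spectrum and correlation $\varrho(\Delta)\cos(\Delta/2)$. The two correlations differ by at most $\tan(\Delta/4)/N$. The first bound follows from (4).

For the second bound, let $N=2M$ and

$$
\varphi(x)=\cos\frac x2\,\sum_{i=0}^M\beta_i\sin^{2i}\frac x2,\qquad\beta_i=4^{-i}\binom{2i}i .
$$

The $\beta_i$ decrease, and the full series $\sum_{i\ge0}\beta_i\sin^{2i}(x/2)$ equals $1/|\cos(x/2)|$. Hence $|\varphi|\le1$ everywhere, and

$$
0\le1-\varphi(x)\le\sin^{N+2}(x/2)\qquad\text{for }|x|<\pi .
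$$

Moreover, $\varphi(x)=\sum_l\varphi_le^{\mathrm jlx}$, where $l$ ranges over the half-integers with $|l|\le M+\frac12$.

The exponentials with half-integer frequencies form an orthogonal basis of $L^2[0,2\pi)$. Let $P$ project onto those with $|k|\le M-\frac12$, and define the contraction

$$
Sh(t)=\varphi(\sigma(t)-t)\,h(\sigma(t)).
$$

For a half-integer $k\ge M+\frac12$, the operator $S$ sends $e^{\mathrm jkt}$ to $e^{\mathrm jkt}\sum_l\varphi_lB^{k+l}$. All the exponents $k+l$ are nonnegative integers, so $P$ annihilates this function and its conjugate. Thus $PS=PSP$, and $\|PS1_I\|\le\|P1_I\|$.

Since $\|\int h\Phi\|^2=(2\pi/N)\|Ph\|^2$, this means that

$$
\Bigl\|\int_A\varphi(\sigma(t)-t)\,\Phi(t)\,\mathrm dt\Bigr\|\le\Bigl\|\int_I\Phi\Bigr\|.
$$

For almost every $t\in A$, both $t$ and $\sigma(t)$ lie in $[0,T]$. Hence $\|\bar\Phi_A\|\le\|\bar\Phi_I\|+\sin^{N+2}(T/2)$. Both norms are at most one, and the bound follows. ∎

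*Proof of Proposition 2.* If $r(T/m)<\varepsilon$, the $m$ equal parts of $\Theta$ give congruent sets of fields, each contained in one open ball of radius $\varepsilon$.

Conversely, suppose that $m$ such balls cover $\mathcal E$. By compactness, concentric closed balls of some radius $\varepsilon_1<\varepsilon$ also cover it. One of them, with center $x$, contains $\Phi(A)$ for a set $A$ of measure $T/m$. Take $I$ and $\sigma$ from Lemma 1.

If $h$ is a bounded probability density on $I$, then $h\circ\sigma$ is a probability density on $A$. By (10),

$$
\varepsilon_1^2\ge\int(h\circ\sigma)\|\Phi-x\|^2\ge1-\Bigl\|\int(h\circ\sigma)\Phi\Bigr\|^2\ge1-\Bigl\|\int h\Phi\Bigr\|^2 .
$$

The averages $\int h\Phi$ are dense in the closed convex hull of $\Phi(I)$. Thus $\varepsilon_1^2\ge1-\|x_0\|^2$, where $x_0$ is the point of least norm in that hull.

For $\theta\in I$, we have $\langle\Phi(\theta),x_0\rangle\ge\|x_0\|^2$, and so $\|\Phi(\theta)-x_0\|^2\le1-\|x_0\|^2$. Therefore $r(T/m)\le\varepsilon_1<\varepsilon$. ∎

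## Appendix B: Proof of Proposition 3

Lemma 2 is a form of the spanning-forest identity of [8], [9], and we include a short proof. Replacing a length by a reweighted sum of squares is standard. Optimality of the natural order is also known for quadratic assignment problems whose similarities decrease with distance [12], a hypothesis that sidelobes violate. To our knowledge, the use of these tools to optimize over all encoders is new.

**Lemma 2.** *Consider a finite graph, possibly with multiple edges, with vertex masses $a_i>0$ and edge weights $w_e>0$. There is a random partition $\Pi$ of the vertices into connected sets such that, for all vectors $b_i\in\mathcal H_E$,*

$$
\max_{(y_i)}\Bigl[\sum_i\bigl(2\langle b_i,y_i\rangle-a_i\|y_i\|^2\bigr)-\sum_{e=\{i,l\}}w_e\|y_i-y_l\|^2\Bigr]
=\mathbb E\sum_{J\in\Pi}\frac{\|\sum_{i\in J}b_i\|^2}{\sum_{i\in J}a_i}.
$$

*The law of $\Pi$ depends only on the graph, the masses, and the weights.*

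*Proof.* By expanding in a real orthonormal basis, we may take the $b_i$ to be real numbers. We use induction on the number of edges, discarding loops. With no edges, $\Pi$ consists of singletons.

Otherwise, choose an edge $\{i,l\}$ of weight $w$, and let $u$ be the vector with $u^{\mathsf T}y=y_i-y_l$. Let $\mathbf M$ be the positive definite matrix of the quadratic part when this edge is deleted. Put $\rho=u^{\mathsf T}\mathbf M^{-1}u$. By the Sherman–Morrison formula, the maximum equals

$$
b^{\mathsf T}(\mathbf M+wuu^{\mathsf T})^{-1}b=b^{\mathsf T}\mathbf M^{-1}b-t\,\frac{(u^{\mathsf T}\mathbf M^{-1}b)^2}{\rho},\qquad t=\frac{w\rho}{1+w\rho}.
$$

The right side is affine in $t$. Its value at $t=0$ is the maximum for the graph with the edge deleted. Its value at $t=1$ is the maximum under the constraint $y_i=y_l$. That is the maximum for the graph with the edge contracted, in which the two masses are added and so are $b_i$ and $b_l$.

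Since $t\in(0,1)$ does not depend on $b$, we contract the edge with probability $t$, delete it otherwise, and apply the induction hypothesis. ∎

*Upper bound.* Given a step function $y$, let the decoder trace at unit speed the polygon through its successive values. Encode each field by a nearest vertex. The sensitivity is at most $\operatorname{Var}y$, and the error is at most that of $y$.

*Lower bound.* Take a pair with RMS error at most $\varepsilon$ and sensitivity $\Gamma$. For $\lambda>0$, write

$$
\mathcal J_\lambda(y)=\int_0^T\|\Phi-y\|^2+\lambda\operatorname{Var}y .
$$

*Step 1: discretization.* Fix $\eta>0$. Round the codes to a sufficiently fine finite grid in the smallest closed interval that contains them. This gives a partition $A_1,\dots,A_m$ of $\Theta$ and decoded fields $f_1,\dots,f_m$, listed in latent order, with

$$
\sum_i\int_{A_i}\|\Phi-f_i\|^2\le T\varepsilon^2+\eta,\qquad\sum_i\ell_i\le\Gamma,\qquad\ell_i=\|f_{i+1}-f_i\|.
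$$

After dropping null cells and merging consecutive cells with equal $f_i$, we may assume $|A_i|>0$ and $\ell_i>0$. Let $I_1,\dots,I_m$ be the consecutive intervals of $\Theta$ with $|I_i|=|A_i|$.

*Step 2: comparison of the two partitions.* Put $w_i=\lambda/(2\ell_i)$ and

$$
Q(A)=\min_{(y_i)}\Bigl[\sum_i\int_{A_i}\|\Phi-y_i\|^2+\sum_iw_i\|y_{i+1}-y_i\|^2\Bigr].
$$

Define $Q(I)$ in the same way, with the same weights. Apply Lemma 2 to the path on $m$ vertices, with $a_i=|A_i|$ and $b_i=\int_{A_i}\Phi$. Writing $A_J=\bigcup_{i\in J}A_i$, we obtain

$$
Q(A)=T-\mathbb E\sum_{J\in\Pi}|A_J|\,\|\bar\Phi_{A_J}\|^2 .
$$

The same identity holds for $Q(I)$, with the same law of $\Pi$. Each $J$ consists of consecutive indices, so $I_J$ is an interval of length $|A_J|$. Definition (3) now gives

$$
Q(I)\le Q(A)+T\delta .
$$

*Step 3: return to lengths.* For $x\ge0$, we have $\lambda x\le w_ix^2+\lambda\ell_i/2$, with equality at $x=\ell_i$. Let $y$ be the step function whose values on the $I_i$ attain $Q(I)$. Testing $Q(A)$ with $y_i=f_i$ gives

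$$
\mathcal J_\lambda(y)\le Q(I)+\frac\lambda2\sum_i\ell_i\le T\delta+\sum_i\int_{A_i}\|\Phi-f_i\|^2+\lambda\sum_i\ell_i .
$$

Since $\eta$ is arbitrary,

$$
\inf_y\mathcal J_\lambda(y)\le T(\varepsilon^2+\delta)+\lambda\Gamma\qquad\text{for every }\lambda>0.\tag{11}
$$

*Step 4: choice of the multiplier.* The function $G(D)=\Gamma_{\rm ord}(\sqrt D)$ is finite and convex on $(0,\infty)$, and it vanishes for $D\ge1$. Let $D'=\varepsilon^2+\delta$. If $G(D')=0$, there is nothing to prove.

Otherwise, $G$ has a negative subgradient at $D'$, which we write as $-T/\lambda$. A step function $y$ has some mean-square error $D>0$, and

$$
\mathcal J_\lambda(y)\ge TD+\lambda G(D)\ge TD'+\lambda G(D').
$$

Comparison with (11) gives $G(D')\le\Gamma$. ∎

*Closed curves.* Suppose that the $k_n$ are integers and $T=2\pi$. Take a closed curve of length $\Gamma$ at RMS distance at most $\varepsilon$ from the fields. Assign each field to a nearest vertex of a fine inscribed polygon, and repeat Steps 1–3 on a cycle instead of a path.

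The sets $I_J$ are now arcs of the circle. By periodicity, $\|\bar\Phi_{I_J}\|$ again depends only on their length. Thus (11) holds, with $\operatorname{Var}y$ including the jump from $2\pi$ to $0$.

## Appendix C: Proof of Proposition 4

The lower bound uses the standard dual formulation of total-variation smoothing [13], with a test field built from (5).

*Upper bound.* If $\varepsilon\ge\varepsilon_\infty$, use the constant decoder $\sum_{k_n=0}c_n\mathbf e_n$. Otherwise, choose $\mu$ with $\varepsilon_\mu=\varepsilon$. Encode each field by the smallest control that produces it, and decode with $\Phi_\mu$. The error is $\varepsilon$ for every field, and $\Gamma_{\rm dec}\le Tv_\mu$.

*Lower bound.* By Proposition 3, it suffices to prove that

$$
\Gamma_{\rm ord}(\varepsilon)\ge Tv(\varepsilon)-\tfrac43\min\{1,\sqrt{2\varepsilon}\},\qquad0<\varepsilon<\varepsilon_\infty .\tag{12}
$$

Choose $\mu$ with $\varepsilon_\mu=\varepsilon$, and put $v=v_\mu$ and $\lambda=2\mu v$. From (5) and (6),

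$$
\mu\|\Phi_\mu''\|=\varepsilon,\qquad\langle\Phi_\mu',\Phi_\mu''\rangle=0,\qquad\mu\langle\Phi',\Phi_\mu'\rangle=\varepsilon^2+\mu v^2.\tag{13}
$$

Also, $\kappa:=\varepsilon^2+2\mu v^2=1-\|\Phi_\mu\|^2$. Since $\|\Phi_\mu\|\ge1-\varepsilon$, we have $\kappa\le\min\{1,2\varepsilon\}$.

*Step 1: duality.* Let $W:\Theta\to\mathcal H_E$ be Lipschitz, with $\|W\|\le\lambda/2$ and $W(0)=W(T)=0$. For every step function $y$, summation by parts gives

$$
\lambda\operatorname{Var}y\ge-2\int\langle W',y\rangle .
$$

Moreover, $\|\Phi-y\|^2\ge-2\langle\Phi-y,W'\rangle-\|W'\|^2$. Adding these inequalities and integrating by parts, we get

$$
\mathcal J_\lambda(y)\ge\int_0^T\bigl(2\langle\Phi',W\rangle-\|W'\|^2\bigr).
$$

*Step 2: the test field.* Take $W=(1-u)\mu\Phi_\mu'$, where $u$ is Lipschitz, $0\le u\le1$, and $u=1$ at both ends. By (13),

$$
2\langle\Phi',W\rangle-\|W'\|^2=\varepsilon^2+\lambda v-\Bigl[2\mu v^2u+\varepsilon^2u^2+\frac{\lambda^2}4u'^2\Bigr].
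$$

The bracket is at most $\kappa u+\lambda^2u'^2/4$.

*Step 3: the ends.* Choose

$$
u(\theta)=\Bigl(1-\frac{\min\{\theta,T-\theta\}}a\Bigr)_+^2,\qquad a=\frac\lambda{\sqrt\kappa}.
$$

The integral of the bracket over each half of $\Theta$ is at most $\kappa a/3+\lambda^2/(3a)=\frac23\lambda\sqrt\kappa$. This remains true when $T<2a$. Hence

$$
\mathcal J_\lambda(y)\ge T\varepsilon^2+\lambda\Bigl(Tv-\frac43\sqrt\kappa\Bigr).
$$

Applied to step functions with $\int\|\Phi-y\|^2\le T\varepsilon^2$, this proves (12).

*Closed curves.* When $\operatorname{Var}y$ includes the jump from $2\pi$ to $0$, Step 1 needs only that $W$ be periodic. We can then take $u=0$, which gives $\mathcal J_\lambda(y)\ge T\varepsilon^2+\lambda Tv$. The closed version of (11), with $\delta=0$, yields $\Gamma\ge2\pi v$. The curve $\Phi_\mu$ attains this length. ∎

## Appendix D: Proof of Proposition 5

The proof is a calibration argument. It uses the area formula and the isodiametric inequality $|Z|\le V_d(\operatorname{diam}Z/2)^d$ for $Z\subset\mathbb R^d$ [14]. The proof of (1) in [1] projects the decoded set onto $\mathcal E$. We project onto the tapered manifold instead, which avoids a loss proportional to $\varepsilon T$.

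Throughout, $\varepsilon$ is small in terms of $d$ and $c_0$ only. By (8) and $|k_n|\le1$, we have $\varepsilon_\infty\ge v(0)\ge c_0$. We may thus choose $\mu$ with $\varepsilon_\mu=\varepsilon$. Write $g=\Phi_\mu$, defined on all of $\mathbb R^d$, and $v=v(\varepsilon)$.

All derivatives of $g$ have norm at most $1$, and those of $\Phi-g$ have norm at most $\varepsilon$. In particular, $v\ge c_0/2$. The symmetry assumption and the definition of $g$ give

$$
Dg^{\mathsf T}Dg=v^2\mathbf I,\qquad\Phi-g=-\mu\nabla^2g,\qquad\langle\nabla^2g,\partial_ig\rangle=0,\qquad d\mu v^2=\langle g,\Phi-g\rangle\le\varepsilon,
$$

where $\nabla^2$ is the Laplacian. The encoder $\Phi^{-1}$ is continuous by (8). Together with the decoder $g$, it proves the upper bound.

*Step 1: a projection onto the controls.* Let $\mathbf H(y,\theta)$ be minus the Hessian of $\theta\mapsto\langle y,g(\theta)\rangle$. Since $\|g\|$ is constant,

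$$
\mathbf H(y,\theta)=v^2\mathbf I-\bigl[\langle y-g(\theta),\partial_i\partial_lg(\theta)\rangle\bigr]_{i,l}.\tag{14}
$$

Let $\theta_0\in\Theta$ and $\|y-g(\theta_0)\|<3\varepsilon$. On the ball $|\theta-\theta_0|\le v^2/4$, we have $\mathbf H\ge(v^2/2)\mathbf I$. The gradient of $\langle y,g(\theta)\rangle$ at $\theta_0$ has norm at most $3\varepsilon$. By strong concavity, there is exactly one critical point $\vartheta(y)$ in this ball, and

$$
|\vartheta(y)-\theta_0|\le6\varepsilon/v^2.\tag{15}
$$

If $y$ is also within $3\varepsilon$ of $g(\theta_1)$, with $\theta_1\in\Theta$, then (8) gives $|\theta_0-\theta_1|\le8\varepsilon/c_0$. The two critical points then coincide by uniqueness. Hence $\vartheta$ is well defined on the open set $U$ formed by all these points $y$.

By the implicit function theorem, $\vartheta$ is smooth, and

$$
D\vartheta(y)=\mathbf H(y,\vartheta(y))^{-1}Dg(\vartheta(y))^{\mathsf T}.
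$$

This formula bounds its first two derivatives in terms of $d$ and $c_0$.

*Step 2: the Jacobian near $\mathcal E$.* Let

$$
\phi(y)=\log\det\bigl[\mathbf H(y,\vartheta(y))/v^2\bigr].
$$

Its second derivative on $U$ is bounded by a constant $C$ that depends only on $d$ and $c_0$. At $y_0=g(\theta_0)$, we have $\phi(y_0)=0$. By (14) and $\langle\nabla^2g,\partial_ig\rangle=0$,

$$
D\phi(y_0)\,\xi=-\frac{\langle\xi,\nabla^2g(\theta_0)\rangle}{v^2}=\frac{\langle\xi,\Phi(\theta_0)-y_0\rangle}{\mu v^2}.
$$

Suppose that $\|y_0+\xi-\Phi(\theta_0)\|\le\varepsilon$. Since $\|\Phi(\theta_0)-y_0\|=\varepsilon$, this implies $\|\xi\|\le2\varepsilon$ and $\langle\xi,\Phi(\theta_0)-y_0\rangle\ge\|\xi\|^2/2$. Taylor's formula gives

$$
\phi(y_0+\xi)\ge\Bigl(\frac d\varepsilon-C\Bigr)\frac{\|\xi\|^2}2\ge0 .
$$

Thus $\det\mathbf H(y,\vartheta(y))\ge v^{2d}$ at every $y$ within $\varepsilon$ of $\mathcal E$. At such a point, every linear map $\Lambda:\mathbb R^d\to\mathcal H_E$ satisfies

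$$
|\det(D\vartheta(y)\,\Lambda)|\le(\|\Lambda\|/v)^d.\tag{16}
$$

*Step 3: comparison of volumes.* Take a pair as in the statement, and let $Z=\Psi_{\rm enc}(\mathcal E)$, a compact set. The map $h=\vartheta\circ\Phi_{\rm dec}$ is locally Lipschitz near $Z$. By (16),

$$
|\det Dh|\le(\operatorname{Lip}(\Phi_{\rm dec})/v)^d\quad\text{a.e. on }Z .
$$

The map $F=h\circ\Psi_{\rm enc}\circ\Phi$ is continuous on $\Theta$. By (15), it moves each point by at most $\eta=6\varepsilon/v^2$. We may assume $T>2\eta$, since otherwise the claimed lower bound is not positive.

Let $p$ lie in the ball concentric with $\Theta$ and of diameter $T-2\eta$. Then $\theta\mapsto p+\theta-F(\theta)$ maps $\Theta$ into itself. Brouwer's theorem gives a point with $F(\theta)=p$, so $h(Z)$ contains that ball. The area formula and the isodiametric inequality yield

$$
V_d\Bigl(\frac{T-2\eta}2\Bigr)^d\le|h(Z)|\le\Bigl(\frac{\operatorname{Lip}(\Phi_{\rm dec})}v\Bigr)^dV_d\Bigl(\frac{\operatorname{diam}Z}2\Bigr)^d .
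$$

Therefore $\Gamma_{\rm dec}\ge Tv-12\varepsilon/v\ge Tv-24\varepsilon/c_0$. ∎

## Appendix E: Proof of Corollary 1

We use the Debye expansions [15, Sec. 9.3] and van der Corput's estimate [16, Th. 5.9]. The latter states that, if $f$ is real and $\Lambda\le|f''|\le C\Lambda$ on an interval of length $X\ge1$, then the sum of $e^{2\pi\mathrm jf(n)}$ over the integers of that interval is $\mathcal O(CX\Lambda^{1/2}+\Lambda^{-1/2})$.

Let $k_\star=N/2$ for the array and $k_\star=s$ for the cylinder. We check two facts:

1. The defect $\delta$ tends to zero.
2. The distribution of $k_n/k_\star$, weighted by $|c_n|^2$, converges weakly to the uniform law on $[-1,1]$, and its second moment converges to $1/3$.

*Arrays.* The first fact follows from Proposition 1(a) for odd $N$ and from Proposition 1(c) for even $N$. The second is immediate.

*Cylinders.* Here $c_n$ is proportional to $R_n=J_n(s)/H_n^{(2)}(s)$, and $|R_{-n}|=|R_n|\le1$. Fix a small $\eta>0$. Uniformly for $\eta s\le n\le(1-\eta)s$, the Debye expansions give

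$$
|R_n|^2=\tfrac12+\tfrac12\cos2\xi(n)+o(1),\qquad\xi(x)=\sqrt{s^2-x^2}-x\arccos\frac xs-\frac\pi4 .
$$

For $n\ge(1+\eta)s$, they give $|R_n|=\mathcal O(e^{-cn})$, with $c=c(\eta)>0$. There are $\mathcal O(\eta s)$ remaining indices.

Since $\xi''(x)=(s^2-x^2)^{-1/2}$, van der Corput's estimate bounds the sum of $e^{\mathrm j(2\xi(n)+n\Delta)}$ over the first range by $\mathcal O_\eta(\sqrt s)$, uniformly in $\Delta$. Letting $s\to\infty$ and then $\eta\to0$, we obtain

$$
\sup_\Delta\Bigl|\sum_n|R_n|^2e^{\mathrm jn\Delta}-\frac12\sum_{|n|\le s}e^{\mathrm jn\Delta}\Bigr|=o(s).
$$

The correlation of the cylinder thus differs uniformly by $o(1)$ from that of a uniform array with $2\lfloor s\rfloor+1$ elements. By (4), $\delta\to0$. Taking $\Delta=t/s$ gives convergence of the characteristic functions. The exponential tail then gives convergence of the second moments.

*The limit.* Put $\mu=b^2/k_\star^2$ in (6). By the second fact,

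$$
\varepsilon_\mu^2\to\int_0^1\frac{b^4x^4}{(1+b^2x^2)^2}\,\mathrm dx,\qquad
\frac{v_\mu^2}{v(0)^2}\to3\int_0^1\frac{x^2}{(1+b^2x^2)^2}\,\mathrm dx .
$$

These integrals are the expressions in (9), and they are continuous and strictly monotone in $b$. Since each function $v$ is monotone and $\delta\to0$, both $v(\varepsilon)/v(0)$ and $v(\sqrt{\varepsilon^2+\delta})/v(0)$ tend to $\gamma$. Dividing (7) by $\mathrm{Vol}_1=Tv(0)\to\infty$ completes the proof. ∎
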